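# ONE CYCLE IS ENOUGH: WHEN THE OPTIMUM OF A PREFERENCE OBJECTIVE DETERMINES ITS LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two preference objectives with a common score are known to share an optimum exactly when their target maps agree, provided the model can put every labelled pair at its target. This proviso generally fails once the pairs close a cycle or outnumber the parameters. We treat that case for analytic, strictly convex links. In an analytic model that cannot move its margins independently, two different losses have no regular stationary point in common, for almost every labelling. With free scores, the conclusion survives when the labels come from hidden utilities, unless both links invert the labelling function. We then ask only that the two optima pick the same best response, and classify when this happens on every connected weighted design. On a design with a cycle, the best response as a function of the labels determines the loss up to scale. There are exactly two exceptions, one for triangles and one for independently sampled pairs. For labels that come from utilities we obtain the corresponding classification on every design except the equally weighted four-cycle.

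## 1 INTRODUCTION

DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and many of their successors apply a one-dimensional loss, the *link*, to the score gap of a labelled pair, the *margin*. Anonymous (2026), cited below as GEC, grades the ways in which two such objectives can be equivalent. Its Theorem 1 says that objectives with a common score have the same optimum exactly when their *target maps* agree after rescaling. The target map gives the margin a link would choose for one pair in isolation. Different losses can have one target map, so GEC concludes that a shared optimum is weaker than a shared loss.

That theorem assumes a score class that realises all transitive margins, and targets that can all be met at once, as on a forest. This paper removes both assumptions and asks three questions.

**Question 1.** *What decides the optimum when the targets conflict?*

The whole loss. A single cycle, or any other constraint among the margins, turns a shared optimum into a shared loss for almost every dataset (Section 3).

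**Question 2.** *Does this need inconsistent annotators?*

No. It holds for Bradley–Terry and Thurstone labels, and for any other analytic labelling function. The only escape is for both links to be matched to that function (Section 3).

**Question 3.** *Can different losses at least agree on the best response?*

Only in a short list of cases. Table 2 divides designs into five types and gives the exact condition for each (Section 4).

## 2 What a link is made of

**Target and gain.** Suppose the first response of a pair wins with probability $p$, and write $z=p-\frac12$. At margin $t$ the pair costs $R_z(t)=p\,\ell(t)+(1-p)\,\ell(-t)$. The derivative factors as

$$R_z'(t)=w(t)\big(q(t)-z\big),\qquad w(t)=-\ell'(t)-\ell'(-t),\qquad q(t)=\frac{\ell'(t)-\ell'(-t)}{2w(t)}. \tag{1}$$

This factorisation is standard for composite losses (Buja et al., 2005; Reid & Williamson, 2010). The target map is $T=q^{-1}$. We call $w$ the *gain* and $W(z)=w(T(z))/w(0)$ the *gain map*. The target says where a pair wants to sit. The gain says how hard it pulls when held elsewhere, so it has no effect when every target is met.

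Table 1: Gains of the calibrated links in GEC, for $m_0,\gamma_0>0$ and $0<\epsilon<\frac12$. The exponential link is scaled to have DPO's target map.

| Link | Gain $w(t)$ | Gain map $W(z)$ |
|---|---|---|
| logistic (DPO) | $1$ | $1$ |
| squared, $(t-m_0)^2$ (IPO) | $4m_0$ | $1$ |
| label-smoothed (cDPO) | $1-2\epsilon$ | $1$ |
| noise-corrected (rDPO) | $1/(1-2\epsilon)$ | $1$ |
| logistic with shift $\gamma_0$ (SimPO) | $\sigma(\gamma_0-t)+\sigma(\gamma_0+t)$ | not constant |
| exponential, $e^{-t/2}$ | $\cosh(t/2)$ | $(1-4z^2)^{-1/2}$ |

**Designs and labels.** A *design* is the graph of labelled pairs for one prompt, with a weight $c_{ij}>0$ on each edge. A *product design* labels all pairs with weights $c_{ij}=\mu_i\mu_j$, as when two responses are drawn independently from one distribution. Every triangle is a product design.

*Arbitrary labels* are chosen separately for each pair. *Utility labels* are $p_{ij}=F(u_i-u_j)$ for a fixed labelling function $F$. A link is *matched* to $F$ if its target is linear in the utility gap, as DPO's is under Bradley–Terry labels.

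## 3 What a shared optimum forces

Two objectives end at the same point. What must they have in common? The answer depends on whether the model can move the margins of the labelled pairs independently. It cannot if the pairs close a cycle or outnumber the parameters. Call a parameter value *regular* if the Jacobian of the margins has its maximal rank there.

**Result 1.** *If the margins cannot move independently, then for almost every labelling two different losses have no regular stationary point in common.*

The formal version (Theorem 1) allows many prompts and shared parameters. It covers networks built from analytic operations such as softmax and SiLU. For free scores and for log-linear policies with DPO's score, every point is regular, so the result concerns the global optimum.

GEC separates a shared optimum from a shared loss using the logistic and exponential links. Result 1 shows that this separation disappears when one edge is added to a tree.

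**Are special labels an escape?** On a design with a cycle, utility labels form a null set. Result 1 is therefore silent about them, and a separate argument is needed (Theorem 2).

**Result 2.** *With free scores on a design with a cycle, two different losses have different optima for almost all utilities, unless they have one target map and it is matched to the labelling function.*

The logistic and exponential links thus agree on every design under Bradley–Terry labels. Under Thurstone labels they agree for all utilities only on trees.

## 4 What a shared winner forces

Two optima differ. Can they still make the same choice? Take free scores, and call the responses with the highest optimal score the *winners*.

**Result 3.** *Two links always pick the same winners exactly when the condition in Table 2 holds. They then agree on the whole ranking.*

Table 2: When two links have the same winners for every labelling of a connected design on $n\ge3$ responses (Theorem 3). "Same shape" means the same loss after rescaling the margin.

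| Design | Arbitrary labels | Utility labels, fixed $F$ |
|---|---|---|
| star | always | always |
| any other tree | $T_1\propto T_2$ | $T_1\propto T_2$ |
| triangle | $W_1=W_2$ | always |
| product design, $n\ge4$ | same shape, or both gains constant | always |
| any other design | same shape | same shape, or both links matched† |

† On the equally weighted four-cycle, necessity in this cell is proved only when $W_1=W_2$.

Under arbitrary labels, the winners on a tree other than a star reveal the target map up to scale and nothing about the gain map. The winners on a triangle reveal the gain map alone. The designs in the last row reveal both.

**What does a failure look like?** Take an equally weighted triangle with $p_{12}=0.61$, $p_{13}=0.7$ and $p_{23}=0.9$. By equation (7) in Appendix B, every admissible link puts response 2 above response 3, and $s_1-s_2$ has the sign of $0.11-0.1\,W(0.3)$. This is $+0.01$ for the logistic link and $-0.015$ for the exponential link. Two links with one target map pick different winners.

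## 5 What follows for practice

- *Report the gain with the target map.* Once targets conflict, the target map alone does not certify a shared optimum.
- *Agreement can come from the sampler.* DPO, IPO, cDPO and rDPO have constant gain and non-proportional target maps. Any two of them have the same winners for all labels exactly on stars and product designs.
- *Small tests can mislead.* Those four methods never disagree on a ranking of three responses, although their losses differ.

**Limitations.** The results concern population losses with soft labels and equal pair weights in the two objectives. They do not bound the distance between optima. The hinge link and ReLU networks are outside their scope. Theorem 1 needs a score scale common to all prompts, and Theorems 2 and 3 need free scores. Winners are defined by score, which for DPO is the implicit reward.

## 6 Related work

**Equivalence when targets can be met.** The closest result is GEC's Theorem 1, whose vocabulary we use. Halkiewicz (2025, Theorem 2) shows that the target map completely determines whether two margin losses share an unconstrained Bayes score. Theorem 1(i) below is the counterpart of these results and is included for comparison. Part (ii) is the new case.

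**Misspecified models.** It is known that the choice among consistent losses can matter under misspecification (Buja et al., 2005; Elliott et al., 2016; Patton, 2020). Lieli et al. (2019) show that Bregman losses can be told apart when the permitted forecasts are restricted. Nguyen et al. (2009) characterise losses that order quantisers identically under all distributions. Gopalan et al. (2025) describe parametric DPO as a misspecified projection. Theorem 1 separates two losses using one fixed model and one generic dataset.

**Rankings.** The agreement on stars and product designs in Table 2 is known or follows by familiar arguments. Ranking by row sums is classical (Bühlmann & Huber, 1963). GEC's Proposition 4 treats stars, chains and equally weighted complete designs. Chen et al. (2026) solve IPO under product sampling and show that it preserves strongly transitive orders. Our monotonicity argument for product designs resembles the Pareto argument of Noothigattu et al. (2020). Tran (2013) shows that three particular ranking methods can disagree arbitrarily.

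To our knowledge, the necessity of the conditions on two general links, and the role of the gain map on triangles, are new. Lemma 2 uses the star–mesh identity and effective resistance from electrical network theory (Lyons & Peres, 2016).

## 7 Conclusion

The target map decides equivalence while the margins are unconstrained. One constraint brings in the rest of the loss, and on most designs the winners already reveal it. Two questions remain. The first is the marked four-cycle in Table 2, where our first-order test is insufficient. The second is whether nearby optima force nearby losses, and at what rate.

## References

Anonymous. Graded equivalence certificates for preference optimisation. Submission to ICLR 2027, 2026.

M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.

H. Bühlmann and P. J. Huber. Pairwise comparison and ranking in tournaments. *Annals of Mathematical Statistics*, 34, 1963.

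A. Buja, W. Stuetzle, and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

G. Elliott, D. Ghanem, and F. Krüger. Forecasting conditional probabilities of binary outcomes under misspecification. *Review of Economics and Statistics*, 98, 2016.

A. Gopalan, S. R. Chowdhury, and D. Banerjee. Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413, 2025.

S. M. S. Halkiewicz. Compatibility and exclusivity of loss functions under statistical optimality. arXiv:2507.12447, 2025.

R. P. Lieli, M. B. Stinchcombe, and V. M. Grolmusz. Unrestricted and controlled identification of loss functions: Possibility and impossibility results. *International Journal of Forecasting*, 35, 2019.

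R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37, 2009.

R. Noothigattu, D. Peters, and A. D. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

A. J. Patton. Comparing possibly misspecified forecasts. *Journal of Business & Economic Statistics*, 38, 2020.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR*, 11, 2010.

N. M. Tran. Pairwise ranking: Choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications*, 438, 2013.

**Guide to the appendix.** A contains the definitions and the three theorems. B proves them in order.

## A Formal statements

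### A.1 LINKS

**Definition 1 (Admissible link).** *A link $\ell:\mathbb R\to\mathbb R$ is admissible if it is real-analytic, $\ell''>0$ and $w>0$.*

Every link in Table 1 is admissible. If two scores satisfy $s_1=a\,s_2+b(x)$, we replace $\ell_1(t)$ by $\ell_1(at)$, so that both objectives act on one margin. We normalise each link by $\ell(0)=0$ and $w(0)=1$. The objectives have the *same loss* if $\ell_1=\ell_2$, and the *same shape* if $\ell_1(t)=a\,\ell_2(t/a)$ for some $a>0$. This last rescaling multiplies $T$ and all optimal free scores by $a$, and preserves $W$.

The function $w$ is even and $q$ is odd. Where $q(t)=z\in(-\frac12,\frac12)$ we have $w(t)q'(t)=R_z''(t)>0$, and $t$ is the unique minimiser of $R_z$. Hence the labels with a finite target form an open symmetric interval, on which $T$ is odd and analytic with $T'>0$.

Throughout, $J\subseteq(-\frac12,\frac12)$ is any non-empty open symmetric interval on which both target maps are finite. All labels lie in $J$. Since $\ell'=w\,(q-\frac12)$, analyticity gives

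$$T_1=T_2\text{ and }W_1=W_2\text{ on some open interval}\quad\Longrightarrow\quad\ell_1=\ell_2. \tag{2}$$

### A.2 SHARED PARAMETERS

**Definition 2 (Analytic model).** *An analytic model on $m$ pairs is a real-analytic margin map $\Delta:\Theta\to\mathbb R^m$, with $\Theta\subseteq\mathbb R^N$ connected and open, such that $\Delta(\theta_0)=0$ for some $\theta_0$, no $\Delta_e$ vanishes identically, and $\Delta_e\not\equiv\pm\Delta_{e'}$ for $e\ne e'$. Its rank $r$ is the maximal rank of the Jacobian. Points where that rank is attained are regular.*

For reference-based scores, $\theta_0$ is the reference model. The other two conditions are bookkeeping: zero margins can be dropped, and duplicate pairs can be merged because $R_z$ is affine in $z$. For fixed weights $c_e>0$, each link defines $\mathcal L(\theta)=\sum_e c_eR_{z_e}(\Delta_e(\theta))$.

**Theorem 1 (Optima in an analytic model).** *Take two admissible links and an analytic model.*

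*(i) Let $r=m$. If $T_1=T_2$, the objectives have the same regular stationary points for all $z\in J^m$. Otherwise they have none in common for almost every $z$.*

*(ii) Let $r<m$. If $\ell_1\ne\ell_2$, the objectives have no regular stationary point in common for almost every $z\in J^m$.*

Regularity cannot be dropped. For $\Delta(\theta)=(\theta^2,2\theta^2)$ and negative labels, every admissible link is minimised at $\theta=0$. Nor can the links be merely smooth: with free scores, two strictly convex links that coincide near zero share an optimum for all small labels.

### A.3 FREE SCORES

Free scores decouple the prompts, so we fix one prompt and a connected design on a set $V$ of $n\ge3$ responses. Put $c_{ij}=0$ on non-edges, $z_{ji}=-z_{ij}$ and $z_{ii}=0$. Scores live in $X=\mathbb R^V/\text{constants}$.

The loss $\sum_{\text{edges}}c_{ij}R_{z_{ij}}(s_i-s_j)$ is coercive on $X$ and has positive definite Hessian. Its minimiser is therefore unique and analytic in the labels. It is characterised by

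$$\sum_j c_{ij}\,w(s_i-s_j)\big(q(s_i-s_j)-z_{ij}\big)=0\qquad(i\in V). \tag{3}$$

A labelling function is $F=\frac12+f$, where $f:\mathbb R\to(-\frac12,\frac12)$ is odd and analytic with $f'>0$. Utilities range over the open convex set on which every edge label $f(u_i-u_j)$ lies in $J$. Put $g=T\circ f$. A link is matched if $g$ is linear.

**Theorem 2 (Optima under utility labels).** *Two admissible links have the same optimum for all utilities if and only if $T_1=T_2$ and at least one of the following holds: the design is a tree, the links are matched, or $\ell_1=\ell_2$. Otherwise their optima differ for almost all utilities.*

**Theorem 3 (Winners).** *Take two admissible links, and either the family of arbitrary labels or the family of utility labels for one $F$. The following are equivalent.*

*(a) The optima have the same set of winners for every labelling in the family.*

*(b) The optima order the responses identically, including ties, for every labelling in the family.*

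*(c) The condition in Table 2 holds.*

*For utility labels on the equally weighted four-cycle, (c)⇒(b)⇒(a) holds, and (a)⇒(c) is asserted only when $W_1=W_2$.*

## B PROOFS

We use the analytic constant-rank theorem and two standard facts. An analytic function on a connected open set either vanishes identically or has a null zero set. A smooth map between open subsets of $\mathbb R^m$ sends null sets to null sets.

### B.1 Shared parameters

*Proof of Theorem 1.* (i) At a regular point the Jacobian is onto, so stationarity means $\Delta_e=T(z_e)$ for every $e$. Distinct analytic target maps agree only on a null set.

(ii) The regular set is covered by countably many open sets $U$ of the following kind. After renumbering the pairs, $\xi=(\Delta_1,\dots,\Delta_r)$ is a submersion from $U$ onto a ball $\Omega$, and $\Delta_e=D_e(\xi)$ for $e>r$, with $D_e$ analytic. It suffices to treat one such $U$.

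Write $z'=(z_{r+1},\dots,z_m)$. By (1), a point of $U$ is stationary exactly when, for all $i\le r$,

$$z_i=\Phi_i(\xi,z'):=q(\xi_i)+\sum_{e>r}\frac{c_e\,w(D_e)}{c_i\,w(\xi_i)}\big(q(D_e)-z_e\big)\,\partial_iD_e. \tag{4}$$

This makes sense for all real labels. Let $\Phi^{(1)},\Phi^{(2)}$ be the maps of the two links, which are analytic on $\Omega\times\mathbb R^{m-r}$. The labels with a common stationary point in $U$ form the image of $\{\Phi^{(1)}=\Phi^{(2)}\}$ under $(\xi,z')\mapsto(\Phi^{(1)},z')$. This image is null unless $\Phi^{(1)}\equiv\Phi^{(2)}$. We assume this identity and deduce $\ell_1=\ell_2$.

*The gains agree.* The function $D_m$ is not constant, since otherwise $\Delta_m$ would be constant on $\Theta$ and hence zero. Choose $i$ with $\partial_iD_m\not\equiv0$, and put $h=w_1/w_2$. Comparing the coefficients of $z_m$ in (4) gives $h(\Delta_m)=h(\Delta_i)$ on a non-empty open set, hence on $\Theta$.

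Suppose $h$ is not constant. It is even and analytic, so it is injective on some $[0,\eta)$. Then $\Delta_m^2=\Delta_i^2$ near $\theta_0$, hence on $\Theta$. One of $\Delta_m\pm\Delta_i$ vanishes identically, contrary to Definition 2. Thus $h\equiv1$.

*The losses agree.* Since $w_1=w_2$, the difference $E=\ell_1-\ell_2$ is even. Hence $\mathcal L_1-\mathcal L_2=\sum_ec_eE(\Delta_e)$ for all real labels. Every point of $U$ is stationary for both objectives at the labels $(\Phi^{(1)}(\xi,0),0)$. This sum therefore has zero gradient on $U$, so it is constant on $\Theta$. Its value at $\theta_0$ is zero.

If $E\not\equiv0$, then $E$ has one strict sign on a punctured neighbourhood of zero. All margins must then vanish near $\theta_0$, hence everywhere, a contradiction. So $E\equiv0$. □

### B.2 Two-level labels

The remaining proofs perturb labels that every link fits exactly. Give $X$ the inner product

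$$\langle x,y\rangle=\sum_{\text{edges}}c_{ij}(x_i-x_j)(y_i-y_j).$$

Let $K\subset V$ be non-empty with $|V\setminus K|\ge2$. An edge is *cut* if exactly one end lies in $K$. Let $\langle x,y\rangle_K$ be the same sum over cut edges, and define $M_K$ by $\langle M_Kx,y\rangle=\langle x,y\rangle_K$.

The operator $M_K$ is self-adjoint with eigenvalues in $[0,1]$. Eigenvectors for $0$ have zero differences on cut edges, and those for $1$ have zero differences on uncut edges. Let $\Lambda(K)$ be the set of eigenvalues that have an eigenvector non-constant on $V\setminus K$.

We write $k$ for $\{k\}$, $\mathbf 1_k$ for its indicator, and $c_k=\sum_jc_{kj}$. Since $M_k\mathbf 1_k=\mathbf 1_k$, the set $\Lambda(k)$ is the spectrum of $M_k$ on $\mathbf 1_k^\perp$.

For positive $z\in J$, the *two-level labels* equal $z$ on edges directed from $V\setminus K$ to $K$, and zero on uncut edges. Their optimum is $T(z)\mathbf 1_{V\setminus K}$. When $z=f(d)$ they come from the utilities $d\,\mathbf 1_{V\setminus K}$.

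**Lemma 1 (First-order test).** *Scale both links so that $T'(0)=1$. At two-level labels put $W=W(z)$ and $\rho=W/T'(z)$.*

*(a) Let $M_Ky=\tau y$. Move the labels with velocity $\alpha(y_i-y_j)$ on cut edges and $\beta(y_i-y_j)$ on the others. The optimum moves with velocity $\chi(\tau)y$, where*

$$\chi(\tau)=\frac{W\alpha\tau+\beta(1-\tau)}{\rho\tau+1-\tau}. \tag{5}$$

*Moving the utilities with velocity $y/f'(0)$ gives the special case*

$$\chi(\tau)=\frac{\rho\gamma\tau+1-\tau}{\rho\tau+1-\tau},\qquad\gamma=\frac{g'(d)}{g'(0)}. \tag{6}$$

*(b) Suppose the links have the same winners on a family. There is $\kappa>0$, depending only on $z$ and $K$, such that $\chi_1=\kappa\chi_2$ on $\Lambda(K)$. For arbitrary labels this holds in (5) for all $\alpha,\beta$. For utility labels it holds in (6).*

*Proof.* (a) Every term of (3) vanishes at two-level labels. Differentiating (3), the velocity $x$ satisfies

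$$\big(\rho M_K+I-M_K\big)x=\big(W\alpha M_K+\beta(I-M_K)\big)y.$$

This gives (5). For (6), take $\alpha=f'(d)/f'(0)$ and $\beta=1$.

(b) Parametrise the family by labels or by utilities. Let $A_1,A_2$ be the derivatives of the two optima, restricted to $V\setminus K$ and taken modulo constants. Both are onto, by (a) with positive $\alpha,\beta$.

If $A_1\delta$ and $A_2\delta$ each have a unique largest coordinate, it is the same coordinate, because it is the winner after a small step in direction $\delta$. Now suppose only that $i$ is a largest coordinate of $A_1\delta$. By surjectivity, $\delta$ is a limit of directions for which $i$ is the unique largest coordinate under $A_1$ and there are no ties under $A_2$. So $i$ is also a largest coordinate of $A_2\delta$.

For distinct $i,j\notin K$, consider the non-zero forms $L^1_{ij}(\delta)=(A_1\delta)_i-(A_1\delta)_j$ and $L^2_{ij}(\delta)=(A_2\delta)_i-(A_2\delta)_j$. The second vanishes on the non-empty open part of $\ker L^1_{ij}$ where $i$ and $j$ exceed all other coordinates of $A_1\delta$. Hence $L^1_{ij}=\kappa_{ij}L^2_{ij}$, and the preceding paragraph gives $\kappa_{ij}>0$.

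For three indices we have $L_{ij}+L_{jl}=L_{il}$, with the two summands linearly independent. So all $\kappa_{ij}$ are equal and $A_1=\kappa A_2$. Apply this to the velocities in (a), with $y$ non-constant on $V\setminus K$. □

**Lemma 2 (Eigenvalues of cuts).**

*(a) If $k$ lies on a cycle, $\Lambda(k)$ meets $(0,1)$.*

*(b) If deleting $K$ disconnects the design, $1\in\Lambda(K)$. If an edge has both ends outside $K$, then $\Lambda(K)$ meets $[0,1)$.*

*(c) If the design is neither a star nor a product design, $|\Lambda(k)|\ge2$ for every $k$ of degree at least two.*

*(d) Suppose the design has a cycle and is neither a product design nor the equally weighted four-cycle. Then no non-constant polynomial of degree at most two is constant on each of the sets $\Lambda(K)$.*

*Proof.* (a) Let $i,j$ be the neighbours of $k$ on the cycle. An eigenvector for $0$ has $y_i=y_k=y_j$. An eigenvector for $1$ has $y_i=y_j$, by following the rest of the cycle. Such vectors do not span $X$, so there is an eigenvalue in $(0,1)$. Its eigenvectors are orthogonal to $\mathbf 1_k$.

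(b) The indicator of one remaining component is an eigenvector for $1$. For the second claim, some vector of an eigenbasis differs at the two ends of the edge, and its eigenvalue is below $1$.

(c) Suppose $\Lambda(k)=\{\tau\}$. A vector of $\mathbf 1_k^\perp$ has arbitrary values off $k$, and $y_k$ is the weighted mean over the neighbours of $k$. For such a vector,

$$\langle y,y\rangle_k=\sum_{\{i,j\}\subset V\setminus k}\frac{c_{ki}c_{kj}}{c_k}(y_i-y_j)^2.$$

Comparing coefficients in $\langle y,y\rangle_k=\tau\langle y,y\rangle$ gives $(1-\tau)c_{ki}c_{kj}/c_k=\tau c_{ij}$ for distinct $i,j\ne k$. The degree assumption excludes $\tau=0$, and $\tau=1$ gives a star. Otherwise $c_{ij}=b\,c_{ki}c_{kj}$ with $b>0$, and connectedness forces every $c_{ki}>0$. This is a product design with $\mu_i=\sqrt b\,c_{ki}$ and $\mu_k=1/\sqrt b$.

(d) Here $n\ge4$. Suppose $\psi$ is such a polynomial. By (c) it is not linear, so we may take $\psi(\tau)=\tau^2-S\tau$. Each $\Lambda(K)$ then has at most two points, and two points always sum to $S$. In particular, $\max\Lambda(k)\le S$ when $k$ has degree at least two.

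For an edge $kl$, define $\varphi\in X$ by $\langle\varphi,y\rangle=c_{kl}(y_k-y_l)$, and put $\lambda=\varphi_k-\varphi_l$. Since $c_{kl}\lambda^2\le\langle\varphi,\varphi\rangle=c_{kl}\lambda$, we have $0<\lambda\le1$. Equality requires zero differences on all other edges, so it occurs only for a bridge. Testing against an arbitrary $y$ gives

$$M_k\mathbf 1_l=-\varphi,\qquad M_l\mathbf 1_k=\varphi,\qquad M_{\{k,l\}}\mathbf 1_k=\mathbf 1_k-\varphi,$$
$$M_{\{k,l\}}\varphi=M_k\varphi+M_l\varphi-2\lambda\varphi.$$

Call the edge *balanced* if $\varphi$ lies in $Y=\operatorname{span}(\mathbf 1_k,\mathbf 1_l)$. The vector $\varphi$ spans the orthogonal complement of $\{\mathbf 1_v:v\ne k,l\}$. So the edge is balanced exactly when the rows $(c_{kv})_{v\ne k,l}$ and $(c_{lv})_{v\ne k,l}$ are linearly dependent.

*Step 1: every vertex $k$ of degree at least two has an unbalanced edge.* Otherwise every $\mathbf 1_l$ with $l\ne k$ is an eigenvector of $M_k$ on $X/\mathbb R\mathbf 1_k$, with eigenvalue zero for non-neighbours. These vectors span the quotient, and their only linear relation is that they sum to zero. Applying $M_k$ to that relation shows that their eigenvalues coincide, contrary to (c).

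*Step 2: an unbalanced edge has $\lambda=(1+S)/2$.* Let $\psi_K$ be the value of $\psi$ on $\Lambda(K)$. Checking on eigenvectors shows that $\psi(M_K)y-\psi_Ky$ is constant off $K$ for every $y$. So $\psi(M_K)$ preserves $Y$ when $K\subseteq\{k,l\}$.

Work modulo $Y$. Applying $\psi(M_k)$ to $\mathbf 1_l$ and $\psi(M_l)$ to $\mathbf 1_k$ gives $M_k\varphi\equiv M_l\varphi\equiv S\varphi$. Hence

$$0\equiv\psi(M_{\{k,l\}})\mathbf 1_k\equiv-\varphi-(2S-2\lambda)\varphi+S\varphi=(2\lambda-1-S)\varphi.$$

The claim follows because $\varphi\notin Y$.

*Step 3: the design is 2-connected and $S<1$.* Steps 1 and 2 give $S\le1$. A vertex on a cycle whose deletion disconnects the design would give $S>1$, by (a) and (b). So a block containing a cycle contains no such vertex, and it is the whole design. There are no bridges, and Step 2 now gives $S<1$.

*Step 4: an unbalanced edge carries at least half the weight at each end.* Put $\nu=c_{kl}/c_k$, and write $\mathbf 1_l=-\nu\mathbf 1_k+x$ with $x\perp\mathbf 1_k$. From $\langle M_k\mathbf 1_l,\mathbf 1_l\rangle=c_{kl}$ we get $\langle M_kx,x\rangle=(1-\nu)c_{kl}$. Since $\max\Lambda(k)\le S$,

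$$c_{kl}\lambda=\|M_k\mathbf 1_l\|^2=\nu c_{kl}+\|M_kx\|^2\le c_{kl}\big(\nu+S(1-\nu)\big).$$

Substituting $\lambda=(1+S)/2$ and dividing by $1-S$ gives $\nu\ge\frac12$. The same holds at $l$.

*Step 5: no edge is balanced.* Suppose $ll'$ is balanced. All degrees are at least two, so the two rows of any balanced edge are positive multiples of each other. Let $lk$ be an unbalanced edge at $l$. By Step 4, $k$ receives more than half the weight from $l$ to $V\setminus\{l,l'\}$. The same then holds from $l'$, so the unbalanced edge at $l'$ must be $l'k$. By Step 4 at $k$, the only neighbours of $k$ are $l$ and $l'$.

As $n\ge4$, a fourth vertex $v$ is adjacent to one of $l,l'$, and hence to both. The edge $lv$ carries less than half the weight at $l$, so it is balanced. Since $l$ is adjacent to $k$, so is $v$, a contradiction.

By Steps 3–5 the design is an equally weighted cycle, so $n\ge5$. Let $K$ consist of two vertices at distance two. By (b), $\Lambda(K)$ contains $1$ and a point of $[0,1)$. Thus $S\ge1$, contrary to Step 3. □

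### B.3 Optima under utility labels

*Proof of Theorem 2.* The conditions suffice. On a tree every edge attains its target, and a matched link has optimum $g'(0)u$ on any design.

Conversely, suppose the optima agree on a set of utilities of positive measure. By analyticity they agree for all utilities. Two-level utilities give $g_1=g_2$, hence $T_1=T_2$. Rescale both links by the same factor so that $T'(0)=1$.

Suppose the design has a cycle and $g$ is not linear. Then $\gamma\ne1$ on an interval of positive $d$. Lemma 2(a) supplies an eigenvalue $\tau\in(0,1)$, and equality of the optima gives $\chi_1(\tau)=\chi_2(\tau)$ in (6). Now

$$\chi(\tau)-1=(\gamma-1)\frac{\rho\tau}{\rho\tau+1-\tau}$$

is injective in $\rho>0$. So $\rho_1=\rho_2$, and $W_1=W_2$ on an interval. By (2), $\ell_1=\ell_2$. □

### B.4 Winners

*Proof of Theorem 3.* The implication (b)⇒(a) is immediate.

**(c)⇒(b).** The optima are positive multiples of each other in three cases: the same shape, proportional target maps on a tree, and two matched links under utility labels. The other cases are as follows.

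*Star.* With centre $k$, we have $s_i-s_k=T(z_{ik})$. Every link orders the responses by $z_{ik}$.

*Triangle.* Put $\bar z=(c_{13}z_{13}+c_{23}z_{23})/(c_{13}+c_{23})$. At $s^\circ=(T(\bar z),T(\bar z),0)$ the gradient of the loss is $(-B,B,0)$, where

$$B=c_{12}z_{12}+c_{13}W(\bar z)(z_{13}-\bar z). \tag{7}$$

If $B=0$, then $s^\circ$ is optimal. Otherwise convexity gives $0>\mathcal L(s)-\mathcal L(s^\circ)\ge-B(s_1-s_2)$ at the optimum $s$. In both cases $s_1-s_2$ has the sign of $B$, which depends on the link only through $W$. The other two pairs are symmetric.

*Product design, constant gain.* Equation (3) becomes $\sum_j\mu_jq(s_i-s_j)=\sum_j\mu_jz_{ij}$, with $j=i$ included. Here $q=R_0'$ is strictly increasing. So the scores have the order of the right-hand sides, which do not involve the link.

*Product design, utility labels.* Suppose $u_i\ge u_k$ and $s_i\le s_k$, with at least one inequality strict. The function $R_z'(t)$ is strictly increasing in $t$ and strictly decreasing in $z$. Hence $R'_{z_{ij}}(s_i-s_j)<R'_{z_{kj}}(s_k-s_j)$ for every $j\in V$. The $\mu$-weighted sums of both sides vanish by (3), a contradiction. So $s$ has the order of $u$.

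**(a)⇒(c).** Rescaling does not change winners, so assume $T_1'(0)=T_2'(0)=1$.

*A tree other than a star.* It suffices to treat utility labels, since these are among the arbitrary labels. Choose a vertex $k$ that is not a leaf. Then $1\in\Lambda(k)$ by Lemma 2(b). The vertex $k$ also has a non-neighbour, whose indicator gives $0\in\Lambda(k)$. In (6), $\chi(0)=1$ and $\chi(1)=\gamma$. Lemma 1(b) gives $\gamma_1=\gamma_2$ for all $d$, so $T_1=T_2$.

*Arbitrary labels, any design with a cycle.* Take $k$ on a cycle and $\tau\in\Lambda(k)\cap(0,1)$. Apply Lemma 1(b) with $(\alpha,\beta)=(1,0)$ and with $(0,1)$, and divide. This gives $W_1=W_2$, which settles the triangle.

If the design is not a product design, take $\alpha=\beta=1$. The numerators in (5) are equal and positive, so

$$\rho_2\tau+1-\tau=\kappa(\rho_1\tau+1-\tau)\qquad(\tau\in\Lambda(k)). \tag{8}$$

By Lemma 2(c) this holds at two points, hence for all $\tau$. So $\kappa=1$ and $\rho_1=\rho_2$. Then $T_1'=T_2'$, and (2) gives $\ell_1=\ell_2$.

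*Arbitrary labels, product design with $n\ge4$.* Suppose the common gain map $W$ is not constant. It is then injective on some $[0,\eta)$. Fix $k,l$, put $Q=V\setminus\{k,l\}$, and take small $t_1,t_2>0$. Let $s$ equal $0$ on $Q$, $-t_1$ at $k$ and $-t_2$ at $l$. Label every pair by $q_1$ of its margin under $s$, so that $s$ is optimal for link 1.

Choose distinct $i,j\in Q$. Increase $z_{ij}$, $z_{jk}$ and $z_{ki}$ respectively by

$$\frac{\varepsilon}{c_{ij}},\qquad\frac{\varepsilon}{c_{jk}w_1(t_1)},\qquad\frac{\varepsilon}{c_{ki}w_1(t_1)}.$$

The changes cancel in (3), so $s$ remains optimal for link 1. For small $\varepsilon$ the winners of link 2 are therefore exactly $Q$. Its optimum is thus the minimiser among scores constant on $Q$.

On that subspace the loss does not depend on $\varepsilon$. Indeed, $R_z(t)=R_0(t)-z\int_0^tw$, so the edge $ij$ contributes no change and the changes on $jk$ and $ki$ cancel. The optimum of link 2 is therefore independent of $\varepsilon$. Write it as $0$ on $Q$, $-t_1'$ at $k$ and $-t_2'$ at $l$. Here $t_1',t_2'$ are positive, and small by continuity.

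The coefficient of $\varepsilon$ in (3) for link 2 at $i$ gives $w_2(t_1')=w_1(t_1)$. This says $W(q_2(t_1'))=W(q_1(t_1))$, so $q_2(t_1')=q_1(t_1)$. Exchanging $k$ and $l$ gives $q_2(t_2')=q_1(t_2)$. At $\varepsilon=0$, equation (3) at $k$ now reduces to $q_2(t_2'-t_1')=q_1(t_2-t_1)$.

Thus $\zeta=T_2\circ q_1$ satisfies $\zeta(t_2)-\zeta(t_1)=\zeta(t_2-t_1)$. Differentiating in $t_2$ at $t_2=t_1$ gives $\zeta'(t_1)=\zeta'(0)=1$. Hence $T_1=T_2$, and $\ell_1=\ell_2$ by (2).

*Utility labels, last row of Table 2.* First exclude the equally weighted four-cycle. In (6) we have $\chi_1/\chi_2=1+\psi_d/P_d$, where

$$P_d(\tau)=\big(1+(\rho_2\gamma_2-1)\tau\big)\big(1+(\rho_1-1)\tau\big),$$
$$\psi_d(\tau)=\big(1+(\rho_1\gamma_1-1)\tau\big)\big(1+(\rho_2-1)\tau\big)-P_d(\tau).$$

These polynomials do not depend on $K$. By Lemma 1(b), $\psi_d/P_d$ is constant on each $\Lambda(K)$. Also $\psi_d(0)=0$, and $P_d\to1$ as $d\downarrow0$.

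Suppose $\psi_d\ne0$ along a sequence $d\downarrow0$. Divide $\psi_d$ by the norm of its coefficients and pass to a convergent subsequence. The limit has degree at most two, is non-zero, vanishes at $0$, and is constant on each $\Lambda(K)$. This contradicts Lemma 2(d).

So $\psi_d=0$ for all small $d>0$, and the multisets $\{\rho_1\gamma_1,\rho_2\}$ and $\{\rho_2\gamma_2,\rho_1\}$ coincide. Their products give $\gamma_1=\gamma_2$, hence $T_1=T_2$. Their sums give $(\gamma_1-1)(\rho_1-\rho_2)=0$. By analyticity one factor vanishes identically. If it is the first, both links are matched. If it is the second, $\ell_1=\ell_2$ by (2).

Finally, take the equally weighted four-cycle and assume $W_1=W_2$. The numerators in (6) agree, because $\rho\gamma=Wf'(d)/f'(0)$. So (8) holds, and Lemma 2(c) gives $\ell_1=\ell_2$ as before. □
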